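# A SHORT CONVERGENCE PROOF FOR A SUBSPACE TRUST REGION AND INTERIOR METHOD FOR BOUND-CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Branch, Coleman, and Li for their subspace trust region and interior method, applied to a twice continuously differentiable function with a compact level set. The first-order assertion is proved as published. The second-order assertions concern nondegenerate limit points and assume sufficient model decrease, sufficient negative curvature, and an angle property. They fail if any one of three details of the published formulation is read literally. We give a counterexample for each detail and prove all the assertions once these details are corrected.

The proof uses no multipliers and no analysis of Newton steps. The published hypothesis on Newton steps turns out to be unnecessary.

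**Key words.** trust region method, interior method, affine scaling, negative curvature, second-order convergence, box constraints

**AMS subject classifications.** 65K05, 90C06, 90C30

## 1. Introduction.

In [1], Branch, Coleman, and Li introduced the subspace trust region interior reflective (STIR) method for the problem

$$\min_{x\in\Re^n}\{f(x):\ l\le x\le u\}, \tag{1.1}$$

where $l<u$ and the bounds may be infinite. The method keeps its iterates in the interior of the feasible box $\mathcal F$. It restricts the scaled trust region subproblem of Coleman and Li [2] to a subspace of dimension at most two. The main result, [1, Theorem 3], says that the first- and second-order convergence properties of the full-space method survive this restriction.

The proof in [1] rests on four lemmas, two of which are stated without proof. It estimates the model decrease through the multiplier of the subproblem. Near a minimizer, it follows the subproblem solution as the multiplier varies, in order to place it in the cone generated by the scaled steepest descent and Newton directions. The reader is then asked to repeat the proof of [2, Theorem 3.10] with two inequalities replaced.

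We know of no other proof of this theorem. Dennis, Heinkenschloss, and Vicente [3] analyze related interior SQP methods. The recent second-order analysis of Pei et al. [4] uses the same scaling, but it concerns a line search method whose iterates are assumed to stay in a compact subset of the interior.

Our proof is shorter for three reasons. First, any solution $p$ of a subproblem with model $\psi$ satisfies $\psi(tp)\le t^2\psi(p)$ for $0\le t\le1$. This accounts for truncation at the boundary without multipliers. Second, near a minimizer the decrease along the scaled gradient already dominates the squared length of every admissible step. The longest lemma in [1], Lemma 8, is therefore not needed, and neither is the hypothesis on Newton steps. Third, one lemma on the trust region size serves all parts of the theorem. Only calculus and linear algebra are taken for granted.

Several ingredients are classical, although we prove each of them. The scaled gradient estimate is the version in [2] of Powell's bound [5]. The treatment of the trust region size and of isolated limit points follows Moré and Sorensen [6] and Moré [7]. Arguing from lower bounds on the model decrease alone is the approach of Shultz, Schnabel, and Byrd [8]. The second observation above is known for unconstrained problems; see [9, Chapter 6] and, for a recent account, [10]. Trapping the iterates by bounding path length by function decrease is familiar from, e.g., [11]. The idea that the two spanning vectors are uniformly independent comes from [1].

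Section 2 recalls the method. Section 3 states the theorem and lists the three corrections to the published formulation, and section 4 shows that none of them can be omitted. Section 5 concludes. The entire proof is in the Appendix, which does not depend on section 4.

## 2. The STIR method.

Let $g=\nabla f$ and $H=\nabla^2f$. Norms are Euclidean unless marked otherwise, and the subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$.

Given $x\in\mathcal F$ and an index $i$, select the bound $u_i$ if $g_i<0$ and the bound $l_i$ if $g_i\ge0$. If the selected bound is finite, let $v_i$ be its distance from $x_i$ and let $e_i=|g_i|$. Otherwise let $v_i=1$ and $e_i=0$. We make one exception, which does not affect interior points:

$$v_i\overset{\text{def}}{=}0\quad\text{if } g_i=0\text{ and }x_i=u_i. \tag{2.1}$$

With $V=\operatorname{diag}(v)$ and $E=\operatorname{diag}(e)$, put

$$\hat g\overset{\text{def}}{=}V^{1/2}g,\qquad \hat M\overset{\text{def}}{=}V^{1/2}HV^{1/2}+E.$$

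(In [1], $v$ and $E$ are written $|v|$ and $\operatorname{diag}(g)J^v$.) The Kuhn–Tucker conditions for (1.1) read $\hat g=0$. At interior points we also use

$$D\overset{\text{def}}{=}V^{-1/2},\qquad C\overset{\text{def}}{=}ED^2,\qquad M\overset{\text{def}}{=}H+C=D\hat MD.$$

The model at $x_k$ is $\psi_k(s)=g_k^Ts+\frac12s^TM_ks$, and $p_k$ denotes a solution of

$$\min\{\psi_k(s):\ \|D_ks\|\le\Delta_k,\ s\in\mathcal S_k\}. \tag{2.2}$$

The subspace $\mathcal S_k$ is built from a supplied vector $w_k$ and from $z_k\overset{\text{def}}{=}V_k\operatorname{sgn}(g_k)$. We allow $\operatorname{sgn}(0)$ to be $0$, $1$, or $-1$. The choice of subspace depends on the test

$$z_k^TM_kz_k<\tau\,\frac{\omega_k^2}{\|w_k\|^2}\,w_k^TM_kw_k, \tag{2.3}$$

where $0<\tau<1$. We treat two versions together. The *printed test* of [1] has $\omega_k=\|V_kg_k\|$. The *Rayleigh test* has $\omega_k=\|z_k\|$, so it compares two Rayleigh quotients. The method is given in Fig. 1.

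> Fix $0<\mu<\eta<1$, $0<\gamma_1<1<\gamma_2$, and $0<\Lambda_l<\Lambda_u$. Choose $x_0\in\operatorname{int}(\mathcal F)$ and $0<\Delta_0<\Lambda_u$.
>
> For $k=0,1,\ldots$
>
> 1. If $\hat M_k$ is positive definite, take $\mathcal S_k=\operatorname{span}\{V_kg_k,w_k\}$. Otherwise take $\mathcal S_k=\operatorname{span}\{z_k\}$ if (2.3) holds, and $\mathcal S_k=\operatorname{span}\{z_k,w_k\}$ if it fails.
> 2. Choose $s_k$ with $x_k+s_k\in\operatorname{int}(\mathcal F)$, and form
> $$\rho_k=\frac{f(x_k+s_k)-f(x_k)+\frac12s_k^TC_ks_k}{\psi_k(s_k)}.$$
> 3. The iteration is *successful* if $\rho_k>\mu$, and then $x_{k+1}=x_k+s_k$. If it is not, $x_{k+1}=x_k$.
> 4. Choose
> $$\Delta_{k+1}\in\begin{cases}(0,\gamma_1\Delta_k]&\text{if }\rho_k\le\mu,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\ge\eta,\ \Delta_k>\Lambda_l,\\ [\Delta_k,\min(\gamma_2\Delta_k,\Lambda_u)]&\text{if }\rho_k\ge\eta,\ \Delta_k\le\Lambda_l.\end{cases}$$

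FIG. 1. *The STIR method of* [1].

The quality of a step is measured against

$$\psi_k^*[d]\overset{\text{def}}{=}\min_t\{\psi_k(td):\ \|tD_kd\|\le\Delta_k,\ x_k+td\in\mathcal F\}\le0.$$

We keep the labels of [1] for the two conditions on the step. Here $\beta,\beta_0,\beta^q,\beta_0^q$ are positive constants.

(AS.3) $\ \psi_k(s_k)<\beta\,\psi_k^*[-V_kg_k]$ and $\|D_ks_k\|\le\beta_0\Delta_k$.

(AS.5) $\ \psi_k(s_k)<\beta^q\,\psi_k^*[p_k]$ and $\|D_ks_k\|\le\beta_0^q\Delta_k$.

Any way of meeting these conditions is allowed, including the reflection used in [1].

## 3. Convergence properties.

Second-order convergence requires two conditions on $w_k$. When $\lambda_{\min}(\hat M_k)<0$, a vector $d\ne0$ is said to have *sufficient negative curvature* if

$$\frac{d^TM_kd}{\|D_kd\|^2}\le\max\{-\epsilon_{nc},\ \tau\lambda_{\min}(\hat M_k)\},$$

where $\epsilon_{nc}>0$ is fixed. The first condition is as follows.

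(NC) Whenever $\lambda_{\min}(\hat M_k)<0$, the vector $w_k$ has sufficient negative curvature. If the printed test is used, then at these iterations $\mathcal S_k$ also contains a vector of sufficient negative curvature.

The second condition keeps $w_k$ from running into a bound at once.

DEFINITION 1. *The sequence $\{w_k\}$ has the* angle property *if, for every $\epsilon>0$, the ratio $\|D_k^2w_k\|/\|D_kw_k\|$ is bounded over the iterations with $\lambda_{\min}(\hat M_k)\le-\epsilon$.*

DEFINITION 2. *A point $x\in\mathcal F$ is* nondegenerate *if $g_i(x)\ne0$ whenever $x_i\in\{l_i,u_i\}$.*

At a nondegenerate Kuhn–Tucker point, the second-order necessary condition is that the Hessian with respect to the variables not at a bound be positive semidefinite. A limit point is *isolated* if some neighborhood of it contains no other limit point. As usual, smoothness on a subset of $\mathcal F$ means smoothness on a neighborhood of that subset in $\mathcal F$.

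THEOREM 3. *Suppose that $\mathcal L=\{x\in\mathcal F: f(x)\le f(x_0)\}$ is compact and that $f:\mathcal F\to\Re$ is twice continuously differentiable on $\mathcal L$. Let $\{x_k\}$ be generated as in Fig.* 1, *with either test.*

1. *Under* (AS.3), *every limit point is a Kuhn–Tucker point.*
2. *Suppose that* (AS.3), (AS.5), *and* (NC) *hold and that $\{w_k\}$ has the angle property.*

   (a) *If all limit points are nondegenerate, then one of them satisfies the first- and second-order necessary conditions.*

   (b) *Every isolated nondegenerate limit point satisfies the first- and second-order necessary conditions.*

   (c) *If $x_*$ is a limit point and $\hat M_*$ is nonsingular, then $\hat M_*$ is positive definite, $x_k\to x_*$, $\rho_k\to1$, and $\inf_k\Delta_k>0$. In particular, all but finitely many iterations are successful.*

Theorem 3 contains every conclusion of [1, Theorem 3]. In 2(c) we do not assume, as [1] does, that $w_k$ is the Newton step whenever $\hat M_k$ is positive definite. Part 2 departs from the letter of [1] in three further places.

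First, the discussion at [1, (4.2)] requires $\mathcal S_k$ to contain a vector of sufficient negative curvature. The published theorem does not repeat this requirement, and the printed test does not enforce it. We cover two remedies: retaining the requirement, as (NC) does, or using the Rayleigh test, for which only $w_k$ needs to be checked.

Second, [1, Definition 1] asks only that $\liminf\|D_k^2w_k\|<\infty$, which can always be arranged by rescaling $w_k$. The proofs in [1] use the property with the normalization $\|D_kw_k\|=1$, and along every subsequence on which $\lambda_{\min}(\hat M_k)$ stays below a negative constant. Our Definition 1 states this usage.

Third, (2.1) treats upper and lower bounds alike. It gives $\hat M$ a zero row at every degenerate point, whereas the formula in [1] does so only for degeneracy at a lower bound.

## 4. Examples concerning the hypotheses.

We take the three corrections in turn. Below, $t>0$ is sufficiently small, and order symbols refer to $t\to0$.

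*The printed test.* Take no bounds, so that $D$ is the identity and $M=H$. Let

$$f(\xi_1,\xi_2)=\tfrac12(\xi_1^2-\xi_2^2)-\xi_1^3+\xi_1^4+\xi_2^4,$$

with $\beta=\beta^q=1/5$ and $\beta_0=\beta_0^q=1$. At $x=t(2,1)$, the vector $w=(0,1)$ is an eigenvector for $\lambda_{\min}(H)$. Moreover,

$$g=t(2,-1)+O(t^2),\qquad z=(1,-1),\qquad z^TMz=-12t+60t^2.$$

The right side of the printed test is $O(t^2)$, so $\mathcal S=\operatorname{span}\{z\}$. For $\Delta=o(1)$ we obtain

$$p=-\Delta z/\sqrt2,\qquad \psi^*[p]=-(3/\sqrt2+o(1))\,t\Delta,\qquad \psi^*[-g]\ge-(25/6+o(1))\,t^2.$$

Start with $\Delta=3t^{1/3}$. The step $s=p$ satisfies (AS.3) and (AS.5), but it raises $f$ by $(1+o(1))(\Delta/\sqrt2)^3$. It is rejected, and we may take $\Delta=3t$ next.

Now $s=(t^3-t)(2,1)$ has $\psi(s)=-(3/2+o(1))t^2$. It satisfies both conditions and gives $\rho=1+o(1)$. Keeping $\Delta$ unchanged returns us to the starting situation with $t^3$ in place of $t$. The iterates thus converge to the origin, where $\hat M=\operatorname{diag}(1,-1)$. Hence 2(a)–(c) fail without the second sentence of (NC).

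*The angle property.* On $[0,1]^2\times[-1,1]^2$ let

$$f(\xi)=\xi_1+\xi_2+\xi_3\xi_4+2(\xi_3^4+\xi_4^4).$$

Take $\tau=\beta=\gamma_1=1/2$, $\beta_0=\beta_0^q=\Lambda_l=1$, $\gamma_2=\Lambda_u=2$, and a small fixed $\beta^q$. At $x=(t,t,0,0)$ we have $v=(t,t,1,1)$, and $\hat M$ is the permutation matrix that exchanges the last two coordinates. Since $\hat MDz=Dz$, both tests fail when $w$ has negative curvature. Also $\psi^*[-Vg]\ge-t$. We alternate two iterations.

With $\Delta=1$, take $w=s=(0,0,1,-1)/\sqrt2$. Then $\psi(s)=-1/2$, while $\psi\ge-1/2-\sqrt{2t}$ on the trust region. So (AS.3) and (AS.5) hold. The step raises $f$ and is rejected.

With $\Delta=1/2$, take $Dw=\sqrt t\,q$, where $q=(1,-1,2,-2)$. Then $q^T\hat Mq/\|q\|^2=-3/5$, and $q$ is orthogonal to $Dz$ and to $\hat g$. As $\|\hat g\|=\sqrt{2t}$, it follows that $Dp=\pm q/(2\|q\|)+O(\sqrt t)$. The first two components of $p$ thus have opposite signs and exact order $\sqrt t$. Feasibility of $x+\theta p$ forces $\theta=O(\sqrt t)$, so $\psi^*[p]=O(t)$. The step $s=-x/2$ has $\psi(s)=-3t/4$, satisfies both conditions, and gives $\rho=1$. We then return to $\Delta=1$.

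The iterates converge to the origin, where $\hat M$ is nonsingular and indefinite. Yet (NC) holds, $\{D_k^2w_k\}$ is bounded, and $\|D_k^2w_k\|=\|D_kw_k\|$ at every second iteration. So Definition 1 can neither lose its normalization nor be weakened to a lower limit.

*Degeneracy at an upper bound.* Let $f=\xi_1^2+4\xi_1\xi_2+\xi_2^2$ on $[-1,0]^2$. At interior points $\hat M$ has diagonal entries $4(v_1+v_2)$ and off-diagonal entries $4\sqrt{v_1v_2}$. It is positive definite, so (NC) and the angle property are vacuous, and $w_k$ may be the Newton step.

The origin is the only Kuhn–Tucker point, so $x_k\to0$ by part 1. Without (2.1) we would have $\hat M(0)=H$, whose eigenvalues are $6$ and $-2$. This contradicts 2(c).

## 5. Conclusion.

Under the hypotheses of section 3, convergence of STIR follows from two lower bounds on the model decrease and two elementary facts about trust region iterations. The form of the subspace matters only near saddle points. The choice of $w_k$ at positive definite iterations plays no part in Theorem 3, although it does matter for the rate of convergence, which we have not considered.

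## Appendix A.

We assume (AS.3) and the hypotheses of Theorem 3 on $f$ and $\mathcal L$. Put

$$m_k\overset{\text{def}}{=}-\psi_k(s_k)>0,\qquad \delta_k\overset{\text{def}}{=}\min(1,\Delta_k).$$

Lemmas 4 and 5 bound $m_k/\delta_k^2$ away from zero near the points that we wish to exclude. Lemma 6 shows that no such bound holds along the whole sequence. Lemma 7 lets us pass from an isolated limit point to the whole sequence.

The letters $c$ and $K$ denote positive constants, independent of $k$, whose values may change at each occurrence. A statement holds *near* $x_*$ if it holds for all $k$ with $x_k$ in some neighborhood of $x_*$.

Since $C_k$ is positive semidefinite,

$$f_k-f_{k+1}\ge\mu m_k\quad\text{at successful iterations.} \tag{A.1}$$

Hence $x_k\in\mathcal L$, the values $f_k$ decrease to a limit, and $m_k\to0$ along the successful iterations. By compactness, $g_k$, $H_k$, $V_k$, $E_k$, and $\hat M_k$ are bounded, and

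$$\|s_k\|\le K\|D_ks_k\|\le K\Delta_k,\qquad \|x_{k+1}-x_k\|\le K\delta_k. \tag{A.2}$$

LEMMA 4. *For all $k$, $\ m_k\ge c\|\hat g_k\|\min(\Delta_k,\|\hat g_k\|)$.*

*Proof.* We may assume that $\hat g_k\ne0$. Let $K$ bound every $\|g_k\|$ and $\|\hat M_k\|$. Put $t=\min(1/K,\Delta_k/\|\hat g_k\|)$ and $s=-tV_kg_k$. Then $\|D_ks\|\le\Delta_k$. Each variable moves by at most $v_i$ toward its selected bound, so $x_k+s\in\mathcal F$. Finally,

$$\psi_k(s)\le-t\|\hat g_k\|^2+\tfrac12Kt^2\|\hat g_k\|^2\le-\tfrac12t\|\hat g_k\|^2,$$

and (AS.3) gives the result. □

We next describe the scaling close to a nondegenerate Kuhn–Tucker point $x_*\in\mathcal L$. Let $\mathcal A$ index the variables of $x_*$ that are at a bound, let $\mathcal I$ index the others, and let $B=(H_*)_{\mathcal I\mathcal I}$. Consider feasible points $x\to x_*$.

For $i\in\mathcal A$, the selected bound is eventually the one that is active at $x_*$. So $v_i$ is the distance to the nearer bound, $v_i\to0$, and $e_i\to|g_i(x_*)|>0$. For $i\in\mathcal I$, the variable stays away from its bounds, $c\le v_i\le K$, and $g_i$ and $e_i$ tend to zero. Therefore, near $x_*$,

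$$x_k+s\in\mathcal F\quad\text{whenever }\|D_k^2s\|\le c. \tag{A.3}$$

Moreover, $\hat g(x)\to0$ and

$$\hat M(x)=\begin{bmatrix}V_{\mathcal I}(x)^{1/2}\,B\,V_{\mathcal I}(x)^{1/2}&0\\0&E_{\mathcal A}(x_*)\end{bmatrix}+o(1). \tag{A.4}$$

The lower block is positive definite, and there is no error term at $x=x_*$.

LEMMA 5. *Assume the hypotheses of part* 2 *of Theorem* 3. *Let $x_*\in\mathcal L$ be a nondegenerate Kuhn–Tucker point at which $B$ has a negative eigenvalue. Then $m_k\ge c\delta_k^2$ near $x_*$.*

*Proof.* We work near $x_*$ and omit the index $k$. By (A.4), $\lambda_{\min}(\hat M)\le-c$. Nothing depends on the length of $w$, so let $\|w\|=1$. The angle property gives

$$\|Dw\|^2=w^TD^2w\le\|D^2w\|\le K\|Dw\|.$$

Thus $Dw$ and $D^2w$ are bounded. So is $D^2z=\operatorname{sgn}(g)$, and hence so are $z$, $Dz$, $Mz$, and $Mw$ (recall that $M=H+ED^2$). By (NC),

$$w^TMw\le-c\|Dw\|^2\le-c.$$

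Write $p=az+bw$, with $b=0$ if (2.3) holds and $a=0$ if $z=0$. Note that $\|p\|\le K\Delta$. We claim that

(i) $\mathcal S$ contains a vector $d\ne0$ with $d^TMd\le-c\|Dd\|^2$;

(ii) $|a|+|b|\le K(1+\Delta)$.

Whenever (2.3) fails, (i) holds with $d=w$.

*Case 1: $z_{\mathcal I}\ne0$.* Then $\|z\|\ge\min_{i\in\mathcal I}v_i\ge c$. If (2.3) holds, then $p=az$, which gives (ii). In that event (i) follows from (NC) for the printed test, and holds with $d=z$ for the Rayleigh test.

Suppose that (2.3) fails. Since $Vg\to0$ as $x\to x_*$, we have $\omega\le\|z\|$ for either test. Hence $z^TMz\ge\tau\|z\|^2w^TMw$. Writing $z=\alpha w+y$ with $y^Tw=0$, we obtain

$$\begin{aligned}c\le(1-\tau)\|z\|^2|w^TMw|&\le z^TMz-\|z\|^2w^TMw\\&=y^TM(z+\alpha w)-\|y\|^2w^TMw\le K\|y\|.\end{aligned}$$

Now (ii) follows from $|a|\,\|y\|\le\|p\|$ and $|b|\le\|p\|+|a|\,\|z\|$.

*Case 2: $z_{\mathcal I}=0$.* (This occurs only under the convention $\operatorname{sgn}(0)=0$.) Here $z$ is small, so

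$$z^TMz=z^THz+\sum_{i\in\mathcal A}e_i|z_i|\ge c\|z\|_1,$$

and (2.3) fails. Since $|w_i|\le Kv_i$, the vector $w_{\mathcal A}$ is small too. So $p_{\mathcal I}=bw_{\mathcal I}$ gives $|b|\le K\Delta$. Using $\|Dz\|^2=\|z\|_1$, we compare $p$ with $bw$:

$$\begin{aligned}\|Dp\|^2-\|bDw\|^2&=a^2\|z\|_1+2ab\,z^TD^2w\ \ge\ |a|\,\|z\|_1\big(|a|-K|b|\big),\\ \psi(p)-\psi(bw)&=\tfrac12a^2z^TMz+a\,z^T(g+bMw)\ \ge\ |a|\,\|z\|_1\big(c|a|-K(1+|b|)\big).\end{aligned}$$

As $p$ solves (2.2), these differences cannot both be positive. Hence $|a|\le K(1+|b|)$, and the claim is proved.

Scale the vector $d$ in (i) so that $\|Dd\|=\Delta$ and $g^Td\le0$. Then $\psi(p)\le\psi(d)\le-c\Delta^2$. By (ii), $\|D^2p\|\le K(1+\Delta)$, so (A.3) shows that $x+tp\in\mathcal F$ for $t=c/(1+\Delta)\le1$. Also $g^Tp\le0$, because $\psi(p)\le\psi(-p)$. Therefore

$$\psi^*[p]\le\psi(tp)\le t^2\psi(p)\le-c\Big(\frac{\Delta}{1+\Delta}\Big)^2\le-c\delta^2,$$

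and (AS.5) gives the result. □

The remaining two lemmas do not involve the subspace.

LEMMA 6. (i) *If $s_k\to0$ and $m_k\ge c\|s_k\|^2$ for all large $k$, then $\rho_k\to1$ and $\inf_k\Delta_k>0$.*

(ii) *In every case, $\liminf_{k\to\infty}m_k/\delta_k^2=0$.*

*Proof.* (i) By Taylor's theorem and the uniform continuity of $H$ on a compact neighborhood of $\mathcal L$ in $\mathcal F$,

$$m_k|\rho_k-1|=\big|f(x_k+s_k)-f_k-g_k^Ts_k-\tfrac12s_k^TH_ks_k\big|=o(\|s_k\|^2).$$

So $\rho_k\to1$. For large $k$ the update then gives $\Delta_{k+1}\ge\min(\Delta_k,\gamma_1\Lambda_l)$, whence $\inf_k\Delta_k>0$.

(ii) Suppose that $m_k\ge c\delta_k^2$ for all large $k$. Along the successful iterations $m_k\to0$, so $\Delta_{k+1}\le\gamma_2\Delta_k\to0$ along them. At the other iterations $\Delta_{k+1}\le\gamma_1\Delta_k$. Thus $\Delta_{k+1}\le\gamma_1\Delta_k+o(1)$ along the whole sequence, and $\Delta_k\to0$. By (A.2) the hypotheses of (i) now hold, and (i) contradicts $\Delta_k\to0$. □

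LEMMA 7. *If $x_*$ is an isolated limit point and $m_k\ge c\|x_{k+1}-x_k\|^2$ near $x_*$, then $x_k\to x_*$.*

*Proof.* Choose $r>0$ so that the inequality holds in the closed ball of radius $2r$ about $x_*$, and so that this ball contains no other limit point. For large $k$, no iterate satisfies $r\le\|x_k-x_*\|\le2r$. Also, for large $k$ any move from a point of the ball is shorter than $r$, since $m_k\to0$ along the successful iterations. The iterates therefore eventually enter the ball of radius $r$ and stay there. Their only limit point is then $x_*$. □

These lemmas yield the four assertions of the theorem in order.

*Proof of Theorem* 3. *Part* 1. Suppose that a limit point $x_*$ is not a Kuhn–Tucker point. Then $g_i(x_*)\ne0$ and $v_i(x_*)>0$ for some $i$, and both functions are continuous at $x_*$. By Lemma 4, there is $r>0$ such that $m_k\ge c\delta_k$ whenever $\|x_k-x_*\|<r$. For these $k$, (A.1) and (A.2) give

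$$\|x_{k+1}-x_k\|\le K(f_k-f_{k+1}).$$

With this $K$, put $\Phi_k=\|x_k-x_*\|+K(f_k-f_*)$. Both terms are nonnegative, $\liminf\Phi_k=0$, and $\Phi_k<r$ implies $\Phi_{k+1}\le\Phi_k$. Hence $\Phi_k\to0$. So $m_k\ge c\delta_k\ge c\delta_k^2$ for all large $k$, contrary to Lemma 6(ii).

*Part* 2(a). By Lemma 6(ii) and compactness, there is a subsequence along which $m_k/\delta_k^2\to0$ and $x_k$ converges. Its limit is nondegenerate by hypothesis and is a Kuhn–Tucker point by part 1. By Lemma 5, $B$ is positive semidefinite there.

*Part* 2(b). An isolated nondegenerate limit point $x_*$ is a Kuhn–Tucker point by part 1. If $B$ had a negative eigenvalue, then Lemma 5, (A.2), and Lemma 7 would give $x_k\to x_*$. This contradicts part 2(a).

*Part* 2(c). Again $x_*$ is a Kuhn–Tucker point. It is nondegenerate, since otherwise $\hat M_*$ would have a zero row. By (A.4), $B$ is nonsingular.

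Any Kuhn–Tucker point $x$ close enough to $x_*$ has $x_{\mathcal A}=(x_*)_{\mathcal A}$ and $g_{\mathcal I}(x)=0$, so $x=x_*$ by the inverse function theorem. Part 1 now shows that $x_*$ is an isolated limit point. By part 2(b), $B$ is positive semidefinite, hence positive definite. (If $\mathcal I$ is empty, the statements about $B$ are vacuous.)

By (A.4), $\hat M_*$ is positive definite and $\lambda_{\min}(\hat M_k)\ge c$ near $x_*$. Thus, near $x_*$,

$$0>\psi_k(s_k)\ge-\|\hat g_k\|\,\|D_ks_k\|+c\|D_ks_k\|^2.$$

Together with (A.2) and Lemma 4, this gives

$$\|s_k\|\le K\min(\Delta_k,\|\hat g_k\|)\qquad\text{and}\qquad m_k\ge c\|s_k\|^2$$

near $x_*$. Lemma 7 yields $x_k\to x_*$. Then $\hat g_k\to0$, so $s_k\to0$, and Lemma 6(i) gives $\rho_k\to1$ and $\inf_k\Delta_k>0$. □
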